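# A short convergence proof for an inexact solution method for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Lorenzo, Passacantando and Sciandrone introduced a nonmonotone line search method for equilibrium problems in which the gap function is evaluated only approximately. They proved that every cluster point of the iterates is a solution when the feasible set is compact and convex and the equilibrium bifunction is continuously differentiable, convex in its second argument and strictly ∇-monotone. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The proof rests on one inequality satisfied by rejected stepsizes and needs no regularity theory of the gap function. It also shows that the tolerances need only tend to zero, rather than be summable.

**Keywords:** Equilibrium problem, inexact method, nonmonotone line search, global convergence.

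**AMS Subject classification:** 90C33, 90C30.

## 1 Introduction

Let $C \subseteq \mathbb{R}^n$ and $f : \mathbb{R}^n \times \mathbb{R}^n \to \mathbb{R}$. The associated *equilibrium problem* is

$$\text{find } x^* \in C \text{ such that } f(x^*, y) \geq 0 \quad \text{for all } y \in C. \tag{EP}$$

Optimization problems, variational inequalities and Nash games can all be written in this form [4, 6].

One way to solve (EP) is to minimize a gap function by a descent method. Fukushima [11] did this for variational inequalities, and the approach was extended to (EP) in [3, 7, 14], among other papers. Each value of the gap function costs the solution of a convex program. Di Lorenzo, Passacantando and Sciandrone [9] showed that approximate solutions suffice if the stepsize is chosen by a nonmonotone rule of the kind studied in [10, 13]. Their main result [9, Theorem 3.1] states that, under the standing assumptions below and strict ∇-monotonicity of $f$, all cluster points of the iterates solve (EP).

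The proof in [9], which is the only one we know, compares the inexact method with the exact one. It uses three lemmas, one of which bounds the distance between approximate and exact minimizers through a modulus of strong convexity. It also imports four facts from the exact theory [3, 14]:

- the exact minimizer depends continuously on the current point;
- the gap function is continuously differentiable;
- the exact search direction is a descent direction at every point that is not a solution;
- the solutions are the fixed points of the minimizer map.

Later work on related methods also goes through derivatives of the gap function. Generalized directional derivatives are used in [5] for nonsmooth data. The nonmonotone method of [1] solves its subproblems exactly, and its analysis for (EP) assumes that the gap function has a Lipschitz gradient.

Our proof uses only the points that the algorithm computes. A rejected stepsize yields an inequality, (8) below, which contains a free point $w \in C$. Choosing $w$ suitably shows that the line search terminates, that the approximate minimizers at the current and rejected points have the same limit, and that a nonzero limiting direction would violate strict ∇-monotonicity. The gap function, the minimizer map and the distance estimate do not appear in the proof. Its only tools are compactness, the mean value theorem and elementary facts about differentiable convex functions.

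Several ingredients are borrowed. The telescoping sum and the examination of the last rejected stepsize are standard and appear in [9]. Combining the optimality condition of the subproblem with ∇-monotonicity, and passing from the regularized problem to (EP), are as in [3, 14]. Identifying a limit by uniqueness of the minimizer, and freezing the inner variable in a difference quotient, are familiar from the theorems of Berge [2] and Danskin [8], although we invoke neither theorem. Our contribution is to apply these devices directly to the failed line search test, which makes the detour through the exact method unnecessary.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the theorem, and Section 3.1 removes the summability requirement.

The standing assumptions are those of [9]. The set $C$ is nonempty, compact and convex, and $f$ is continuously differentiable. For each $x \in C$, the function $f(x,\cdot)$ is convex and vanishes at $x$.

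## 2 Preliminary background

**Definition 2.1** ([3]). *A differentiable bifunction $g$ is* ∇-monotone *on $C$ if*

$$\langle \nabla_x g(x,y) + \nabla_y g(x,y),\, y-x\rangle \ge 0 \qquad \text{for all } x,y \in C.$$

*It is* strictly ∇-monotone *on $C$ if the inequality is strict whenever $x \ne y$.*

The method regularizes $f$ with a continuously differentiable bifunction $h$, for example $h(x,y)=\|y-x\|^2$. The requirements on $h$ in [9] are that, for all $x,y\in C$,

$$h(x,y) \ge 0 \quad\text{and}\quad h(x,x)=0, \tag{1}$$

$$h(x,\cdot) \text{ is strongly convex}, \tag{2}$$

$$\nabla_y h(x,x) = 0, \tag{3}$$

and that

$$h \text{ is } \nabla\text{-monotone on } C. \tag{4}$$

Fix $\alpha>0$ and put

$$F = f + \alpha h.$$

By (2), for each $x\in C$ the function $F(x,\cdot)$ is strictly convex, so it has at most one minimizer on $C$. If $f$ is strictly ∇-monotone on $C$, then (4) gives

$$\langle \nabla_x F(x,y) + \nabla_y F(x,y),\, y-x\rangle > 0 \qquad \text{for all } x,y\in C,\ x\neq y. \tag{5}$$

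We call $z\in C$ an *$\varepsilon$-solution at $x$* if

$$F(x,z) \le F(x,w) + \varepsilon \qquad \text{for all } w\in C. \tag{6}$$

In the notation of [9], the gap function is $\varphi_\alpha(x) = -\min_{w\in C}F(x,w)$, and its inexact value $\varphi_\alpha^\varepsilon(x)$ is $-F(x,z)$ for some $\varepsilon$-solution $z$ at $x$.

## 3 Convergence of the inexact solution method

We state the algorithm of [9] with each inexact value $\varphi_\alpha^{\varepsilon_k}$ written out in terms of $F$. The $\varepsilon_k$-solutions may be chosen arbitrarily.

**Inexact Algorithm (IA)**

0. Fix $\beta,\gamma\in(0,1)$, a point $x^0\in C$, and tolerances $0<\varepsilon_k<\delta_k$ with $\sum_k\delta_k<\infty$. Put $k=0$.

1. Find an $\varepsilon_k$-solution $y^k$ at $x^k$ and put $d^k=y^k-x^k$.

2. For $t=1,\gamma,\gamma^2,\dots$ in turn, find an $\varepsilon_k$-solution $z$ at $x^k+td^k$ and test whether
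$$F(x^k+td^k,z)\ \ge\ F(x^k,y^k)+\beta t^2\|d^k\|^2-\delta_k. \tag{7}$$
Let $t_k$ be the first $t$ that passes the test.

3. Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to 1.

All trial points lie in $C$ by convexity. We call the pair $(t,z)$ *accepted* if it satisfies (7) and *rejected* otherwise.

**Lemma 3.1.** *If $(t,z)$ is rejected at iteration $k$, then*

$$F(x^k+td^k,z)-F(x^k,w)\ <\ \beta t^2\|d^k\|^2-(\delta_k-\varepsilon_k) \qquad \text{for all } w\in C. \tag{8}$$

*In particular, each line search stops after finitely many trials.*

*Proof.* To obtain (8), negate (7) and use $F(x^k,y^k)\le F(x^k,w)+\varepsilon_k$. If every trial were rejected, we could take $w=z$ in (8) and let $t\to0$. The left side would tend to $0$, by uniform continuity of $F$ on $C\times C$, and the right side to $\varepsilon_k-\delta_k<0$. This is impossible. □

**Theorem 3.1** ([9, Theorem 3.1]). *Under the standing assumptions and (1)–(4), let $f$ be strictly ∇-monotone on $C$. Then every cluster point of a sequence $\{x^k\}$ generated by IA solves (EP).*

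*Proof.* (i) *The steps tend to zero.* Put $v_k=F(x^k,y^k)$. The point $z$ accepted at iteration $k$ is an $\varepsilon_k$-solution at $x^{k+1}$, so (6) and (7) give

$$v_{k+1}\ \ge\ F(x^{k+1},z)-\varepsilon_k\ \ge\ v_k+\beta\|t_kd^k\|^2-2\delta_k. \tag{9}$$

Since $\{v_k\}$ is bounded and $\sum_k\delta_k<\infty$, summing (9) shows that $t_kd^k\to0$.

(ii) *The limiting direction is zero.* Let $x^*$ be a cluster point, and pass to a subsequence along which $x^k\to x^*$ and $y^k\to y^*\in C$. Since $\varepsilon_k\to0$, taking limits in (6) shows that $y^*$ minimizes $F(x^*,\cdot)$ on $C$. Hence

$$\langle\nabla_yF(x^*,y^*),\,w-y^*\rangle\ge0 \qquad \text{for all } w\in C. \tag{10}$$

Suppose that $y^*\ne x^*$. Then $t_k\to0$ along the subsequence, by (i). So for large $k$ there is a rejected pair $(\tau_k,z^k)$ with $\tau_k=t_k/\gamma\to0$, and after a further extraction $z^k\to z^*\in C$. By (8),

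$$F(x^k+\tau_kd^k,z^k)-F(x^k,w)<\beta\tau_k^2\|d^k\|^2 \qquad \text{for all } w\in C. \tag{11}$$

First take $w=y^*$ in (11). In the limit $F(x^*,z^*)\le F(x^*,y^*)$, so $z^*=y^*$ by uniqueness of the minimizer.

Next take $w=z^k$ in (11) and divide by $\tau_k$. The mean value theorem gives $\theta_k\in(0,1)$ such that

$$\langle\nabla_xF(x^k+\theta_k\tau_kd^k,z^k),\,d^k\rangle<\beta\tau_k\|d^k\|^2.$$

In the limit, $\langle\nabla_xF(x^*,y^*),y^*-x^*\rangle\le0$. By (10) with $w=x^*$, also $\langle\nabla_yF(x^*,y^*),y^*-x^*\rangle\le0$. The sum of these two inequalities contradicts (5). Therefore $y^*=x^*$.

(iii) *The point $x^*$ is a solution.* For every $w\in C$,

$$f(x^*,w)\ \ge\ \langle\nabla_yf(x^*,x^*),\,w-x^*\rangle\ =\ \langle\nabla_yF(x^*,x^*),\,w-x^*\rangle\ \ge\ 0.$$

The first inequality holds because $f(x^*,\cdot)$ is convex and vanishes at $x^*$. The equality follows from (3), and the last inequality is (10) with $y^*=x^*$. □

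Condition (2) entered only through uniqueness of the minimizer of $F(x^*,\cdot)$. The theorem therefore remains true if $h(x,\cdot)$ is merely strictly convex for each $x \in C$.

### 3.1 On the summability of the tolerances

The proof of Theorem 3.1 is complete, and we add one by-product. Summability was used only in part (i), whose conclusion can be recovered without it. For smooth unconstrained minimization with exact function values, Grapiglia and Sachs [12] obtained a liminf-type convergence result with nonmonotone terms that merely tend to zero. In the present setting the conclusion holds for all cluster points.

**Proposition 3.1.** *Theorem 3.1 remains true if the requirement $\sum_k\delta_k<\infty$ in IA is replaced by $\delta_k\to0$.*

*Proof.* Lemma 3.1 and inequality (9) are unaffected. Let $L=\liminf_k v_k$, which is finite, and choose an infinite set $K$ of indices along which $v_{k+1}\to L$. By (9),

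$$\limsup_{k\in K}\ \big(v_k+\beta\|t_kd^k\|^2\big)\ \le\ L\ \le\ \liminf_{k\in K}\ v_k.$$

Thus $v_k\to L$ and $t_kd^k\to0$ along $K$. Shrinking $K$, we may assume that $x^k\to\bar x$ and $y^k\to\bar y$ along $K$. Part (ii) above uses only that $\varepsilon_k\to0$ and $t_kd^k\to0$ along the subsequence considered, so it gives $\bar y=\bar x$. Hence $L=F(\bar x,\bar x)=0$, by (1) and the standing assumptions.

On the other hand, (6) gives $v_k\le F(x^k,x^k)+\varepsilon_k=\varepsilon_k$ for every $k$. So the whole sequence $\{v_k\}$ tends to $0$, and by (9) so does $\{t_kd^k\}$. This is the conclusion of part (i), and parts (ii) and (iii) apply unchanged. □
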